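# The Largest Gap Between Entropy Estimation and Density Estimation on Convex Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many more samples it can take to learn a density than to estimate its entropy, when the density lies in a convex class that may change with the sample size. Suppose the entropy can be estimated consistently, uniformly over the class, from $N$ independent samples. Then the density can be estimated consistently in $L_1$ from any number of samples growing faster than $N^2\log^2N$, and there are classes for which $N^{2-o(1)}$ samples are needed. For densities on a probability space with $\int p(\log_+p)^\beta$ uniformly bounded, where $\beta\ge1$, the worst case is exactly $N^{1+1/\beta+o(1)}$. Thus entropy can be polynomially cheaper than density, and the upper tail of $\log p$ sets the largest possible exponent.**

***Index Terms*—Consistency, density estimation, differential entropy, metric entropy, strong data processing.**

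## I. Introduction

It is possible to estimate the entropy of a distribution from a sample that is too small to reveal the distribution itself. Paninski [19] proved this for histograms. Paninski and Yajima [20] carried the result over to kernel estimators, and concluded that a good entropy estimate need not rest on a good density estimate. The size of the saving is now known in several models. On $m$ bins, entropy takes order $m/\log m$ samples while the distribution takes order $m$ [23], [25], [14]; nearly linear lower bounds had appeared in [22], [24]. Over Lipschitz balls of smoothness at most two the gain is again logarithmic [12]. Related lower bounds are known for Gaussian convolutions [11] and for quantum states [8].

Each of these results concerns one model, and none says how large the saving can be. Are there models in which entropy becomes consistently estimable polynomially earlier than the density does? Is there any limit? (These are questions about consistency, as in [20]. That smooth functionals can have faster convergence *rates* than densities is classical [6].) Some restriction is needed, since a very large class can have constant entropy. We assume only that the class is convex, as are histogram classes, smoothness balls, monotone densities, and mixture models with an arbitrary mixing law. The closest general comparisons we know concern testing. Gerber and Polyanskiy [10] observed a quadratic relation between testing and learning in several models, and Jia and Polyanskiy [13] proved one direction of it for orthosymmetric convex sets in the Gaussian sequence model.

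Our main result answers both questions. Suppose that $N$ samples determine the entropy to within $\epsilon$ over a convex class.

- With no further assumption, $O(\epsilon^{-1}N^2\log^2N)$ samples determine the density to $L_1$ error $O(\sqrt\epsilon)$ (Theorem 4).
- Suppose that the log-likelihood ratio of a sample, against some fixed reference density, exceeds $L$ with probability at most $1/(100N)$. Then for each fixed $k$, about $N^{1+1/k}(L+1)$ samples, up to logarithmic factors, determine the density to error $O_k(1/\sqrt{\log(1/\epsilon)})$ (Theorem 8).
- For each fixed $\epsilon$, and each $L$ between a constant and a constant multiple of $N$, there is such a class whose densities cannot be learned to error below $1/8$ from fewer than order $NL$ samples (Theorem 9).

So the largest possible saving is a factor $\min(L,N)$, up to $N^{o(1)}$. This gives the exponents in the abstract (Corollary 10). The slow dependence on $\epsilon$ in the second statement is also optimal for $k\ge2$ (Proposition 11).

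The extremal classes are built from the sawtooth density of [20], together with a rare and very informative type of observation. For the general bounds, we show that any large packing carries a prior under which a small sample can detect only a few power sums of the weights of a random mixture. We then show that the entropy of the mixture depends on more than those power sums.

## II. Main Results

Let $\mathcal F$ be a convex set of probability densities on a $\sigma$-finite measure space $(\mathcal X,dx)$, each with $\int p|\log p|<\infty$, and let
$$H(p)=-\int p\log p\,dx .$$
Logarithms are natural, $N\ge2$ is an integer, and $0<\epsilon\le1/2$. We call $\mathcal F$ *$(N,\epsilon)$-estimable* if some possibly randomized function $\hat H$ of $N$ i.i.d. samples satisfies
$$\sup_{p\in\mathcal F}P_p\big(|\hat H-H(p)|>\epsilon\big)\le 1/100 .$$
Root-mean-square error $\epsilon/10$ implies this. Any fixed confidence above $1/2$ can be raised to $0.99$ by taking a median of a fixed number of repetitions. We write $C$ for absolute constants and $C_k$ for constants depending only on $k$; both may change from line to line.

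Let $R_n(\mathcal F)=\inf_{\hat p}\sup_{p\in\mathcal F}E\|\hat p-p\|_1$ be the minimax risk of density estimation from $n$ samples. Let $M(\delta)$ be the supremum of the sizes of finite subsets of $\mathcal F$ with pairwise $L_1$ distances at least $\delta$. When $M(\delta)$ is finite, Yatracos' minimum distance estimator takes values in $\mathcal F$ and gives [7, Ch. 7]
$$R_n(\mathcal F)\le3\delta+C\sqrt{\log(2M(\delta))/n}. \tag{1}$$
Our goal is therefore to bound $M(\delta)$.

All priors below are finitely supported. If $p$ is drawn from a prior on $\mathcal F$, then $\bar p=Ep$ lies in $\mathcal F$, and the Kullback–Leibler divergence satisfies
$$E\,D(p\|\bar p)=H(\bar p)-E\,H(p). \tag{2}$$

*Lemma 1 (Range and Information Bounds):* Let $\mathcal F$ be $(N,\epsilon)$-estimable.

(a) If $p,p'\in\mathcal F$ and $\|p-p'\|_1\le1/N$, then $|H(p)-H(p')|\le2\epsilon$.

(b) For all $p,p'\in\mathcal F$, $|H(p)-H(p')|\le4N\epsilon$.

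(c) For every prior, $E\,D(p\|\bar p)\le\Delta\equiv6\log N$.

*Proof:* In (a), the two laws of the sample are within $1/2$ in total variation. So $\hat H$ is within $\epsilon$ of both entropies with positive probability. For (b), cut the segment from $p$ to $p'$ into $2N$ pieces.

For (c), draw $r=2N^2$ densities $p_i$ independently from the prior, and then draw $N$ samples from $g=r^{-1}\sum p_i$. With probability at least $3/4$ the samples come from distinct components, and conditionally on this event they are i.i.d. from $\bar p$. Hence $|H(g)-H(\bar p)|\le2\epsilon$ except with probability $0.27$. By (b), $\operatorname{Var}H(p_i)\le N^2$, so $r^{-1}\sum H(p_i)\le EH(p)+1$ except with probability $1/2$. Finally, $p_i\le rg$ and (2) give $H(g)\le r^{-1}\sum H(p_i)+\log r$. All three bounds hold for some outcome, so
$$H(\bar p)-EH(p)\le\log(2N^2)+1+2\epsilon\le6\log N. \qquad\blacksquare$$

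Next we extract a prior from a packing. Let $\Theta$ be a finite set, and attach an observation law $P_p$ to each $p\in\Theta$. For a prior $\nu$, put $P_\nu=\sum\nu_pP_p$ and $I(\nu)=\sum\nu_pD(P_p\|P_\nu)$. The following argument uses the link between strong data processing and tangents to differences of entropies; see [4].

*Lemma 2 (Contracting Prior):* Let $T\ge1$, and suppose $\log|\Theta|\ge T\max_\nu I(\nu)+\log2$. Then there is a prior $\pi$ with $\max_p\pi_p\le1/2$ such that
$$D(P_\nu\|P_\pi)\le D(\nu\|\pi)/T\quad\text{for all }\nu. \tag{3}$$

*Proof:* Let $\pi$ maximize the continuous function $\Phi(\nu)=-\sum\nu_p\log\nu_p-TI(\nu)$. The uniform prior shows that $\Phi(\pi)\ge\log2$. It suffices to prove (3) for $\nu$ carried by the support of $\pi$. For such $\nu$,
$$\Phi(\nu)=\sum\nu_pu_p-D(\nu\|\pi)+T\,D(P_\nu\|P_\pi),$$
where $u_p=-\log\pi_p-T\,D(P_p\|P_\pi)$. The last two terms are $O(\|\nu-\pi\|^2)$ near $\pi$. Optimality therefore forces $u_p$ to be constant on the support, and the constant is $\Phi(\pi)$. Now $\Phi(\nu)\le\Phi(\pi)$ is exactly (3). Also $-\log\pi_p\ge u_p\ge\log2$. $\blacksquare$

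If $\Theta\subset\mathcal F$ is $\delta$-separated, two independent draws $p,p'$ from $\pi$ differ with probability at least $1/2$. Thus
$$E\|p-\bar p\|_1\ge\tfrac12E\|p-p'\|_1\ge\delta/4. \tag{4}$$

Now draw $\mathbf p=(p_1,\dots,p_r)$ from $\pi^{\otimes r}$ and, given $\mathbf p$, draw independent observations $Y_i\sim P_{p_i}$. A *statistic* will mean a possibly randomized real function of $Y=(Y_1,\dots,Y_r)$. A subscript $\mathbf p$ denotes conditioning on $\mathbf p$, and *marginal* means averaged over $\mathbf p$.

*Lemma 3 (Median Bound):* Assume (3), and let $c$ be a marginal median of a statistic $\phi$.

(a) If $\phi$ is square integrable, then $(E_{\mathbf p}\phi-c)^2\le4\operatorname{Var}_{\mathbf p}\phi$ outside a set of $\mathbf p$ of probability at most $2e^{-T/6}$.

(b) Suppose that $\mathcal F$ is $(N,\epsilon)$-estimable and $T\ge6\log(8N)$. Let $g=g(\mathbf p)\in\mathcal F$ satisfy $P_{\mathbf p}(|\phi-H(g)|>\epsilon)\le0.1$ for every $\mathbf p$. Then $|\phi-EH(g)|\le4\epsilon$ with marginal probability greater than $3/4$.

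*Proof:* Inequality (3) tensorizes [2]. Indeed, give $\mathbf p$ an arbitrary law $\nu$. Since $Y_i$ is independent of $Y_{<i}$ given $p_{<i}$, the chain rule and convexity give
$$D(P_Y\|P_\pi^{\otimes r})\le\sum_iE\,D(P_{Y_i|p_{<i}}\|P_\pi)\le\frac1T\sum_iE\,D(\nu_{p_i|p_{<i}}\|\pi)=\frac{D(\nu\|\pi^{\otimes r})}T .$$
Take for $\nu$ the law $\pi^{\otimes r}$ conditioned on $A=\{\mathbf p:P_{\mathbf p}(\phi\le c)\le1/5\}$, if $A$ has positive probability. By Pinsker's inequality the left side is at least $2(0.3)^2>1/6$. So $A$ has probability at most $e^{-T/6}$. The other tail is symmetric. Outside a set of probability $2e^{-T/6}$, therefore, both $P_{\mathbf p}(\phi\le c)$ and $P_{\mathbf p}(\phi\ge c)$ exceed $1/5$.

Cantelli's inequality now gives (a). In (b), we obtain $|H(g)-c|\le\epsilon$ outside a set of probability $1/(4N)$. Lemma 1(b) then gives $|EH(g)-c|\le2\epsilon$. Moreover, $|\phi-c|\le2\epsilon$ except with marginal probability $0.1+1/8<1/4$. $\blacksquare$

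This already limits the gap. The chain rule step in the next proof is in the spirit of correlation rounding [21].

*Theorem 4:* Every convex $(N,\epsilon)$-estimable class satisfies
$$\log M(13\sqrt\epsilon)\le73N^2\log^2N .$$
Consequently $R_n(\mathcal F)\le C\sqrt\epsilon$ for $n\ge\epsilon^{-1}N^2\log^2N$.

*Proof:* Suppose a $13\sqrt\epsilon$-separated set $\Theta$ violates the bound. Take $P_p=p^{\otimes N}$ and $T=2N\Delta\ge6\log(8N)$. By Lemma 1(c), $I(\nu)\le N\Delta$ for all $\nu$, so Lemma 2 supplies a prior $\pi$.

Let $X_1,\dots,X_N$ have law $P_\pi$, and let $\pi_x$ be the posterior after one observation $x$. By (3) and data processing,
$$I(X_j;X_{<j})\le T^{-1}E\,D(\pi_{X_j}\|\pi)=T^{-1}E\,D(p\|\bar p)\le\Delta/T .$$
Summing over $j$ gives $D(P_\pi\|\bar p^{\otimes N})\le1/2$, so these two laws are within $1/2$ in total variation.

Under $P_\pi$, Lemma 3(b) places $\hat H$ within $4\epsilon$ of $EH(p)$ with probability above $3/4$. Under $\bar p^{\otimes N}$, it is within $\epsilon$ of $H(\bar p)$ with probability at least $0.99$. The two intervals must meet, so (2) is at most $5\epsilon$. Pinsker's inequality gives $E\|p-\bar p\|_1\le\sqrt{10\epsilon}<13\sqrt\epsilon/4$, contradicting (4). The last claim follows from (1). $\blacksquare$

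*Corollary 5:* A fixed convex class admits an entropy estimator that is uniformly consistent in probability if and only if the class is totally bounded in $L_1$ and $H$ is uniformly $L_1$-continuous on it.

*Proof:* Necessity follows from Theorem 4 and Lemma 1(a). For sufficiency, evaluate $H$ at the estimator in (1). $\blacksquare$

We now show that the gap is smaller when single observations carry less information. Assume that for some $L\ge0$ and some probability density $q$, not necessarily in $\mathcal F$,
$$\sup_{p\in\mathcal F}P_p\big(p(X)>e^Lq(X)\big)\le\frac1{100N}. \tag{5}$$
For example, densities bounded by $B$ on a space of finite measure $v$ satisfy (5) with $L=\log(Bv)$. All distributions on $\{0,1\}^d$ satisfy it with $L=d\log2$.

Fix an integer $k\ge1$, and put
$$m=2(4N)^{1+1/k},\qquad\rho=4N/m,\qquad T=6kL+6(2k+1)\log m .$$
Then $\rho\le1/2$, $\rho^{k+1}\le1/m$, and $T\ge6\log(8N)$. Let $\tilde p=p\,1\{p\le e^Lq\}$. From now on, $P_p$ is the law of the Poisson process with intensity $m\tilde p$. For any prior $\nu$ with mean $\bar p$, comparison with the Poisson process of intensity $m\bar p$ gives
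$$I(\nu)\le m\,E\int\Big(\tilde p\log\frac{\tilde p}{\bar p}-\tilde p+\bar p\Big)\le m(\Delta+1). \tag{6}$$
To see the second inequality, note that the integrand equals $\bar p$ where $\tilde p\ne p$. Elsewhere it equals a nonnegative function whose integral over $\mathcal X$ is $D(p\|\bar p)$.

Let $r=2k+2$. For a probability vector $a$ with $r$ positive entries, and $\mathbf p\sim\pi^{\otimes r}$, define
$$g_a=\sum_ia_ip_i\in\mathcal F,\qquad G(a)=E\,H(g_a).$$
Call a $C^1$ curve $a(s)$, $0\le s\le1$, of such vectors *admissible* if the power sums $\sum_ia_i(s)^j$ are constant for $1\le j\le k$, and $|\dot a_i|\le c_ka_i$ for all $i$. Here $c_k>0$ is a constant, depending only on $k$, that is fixed in the next proof.

That proof subtracts a polynomial whose coefficients are chosen from the top degree downward. This device is familiar from iterated Poincaré inequalities [1], [9], [17]. We choose the coefficients to be medians. The errors in Lemma 3 are then exponentially rare, so a likelihood ratio of $e^L$ costs only a factor $L$.

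*Lemma 6 (Hidden Weights):* Let $\mathcal F$ be $(N,\epsilon)$-estimable and satisfy (5). Let the prior $\pi$ on $\mathcal F$ satisfy (3) for the above $P_p$ and $T$. Then along every admissible curve,
$$|G(a(1))-G(a(0))|\le8\epsilon. \tag{7}$$

*Proof:* Put $f=\sum a_i\tilde p_i$, so that $f\le e^Lq$ and $\int f\le1$. Keep each point of $Y_i$ with probability $a_i$ and superpose the results. Given $\mathbf p$, this produces a Poisson process $\zeta$ of intensity $mf$. Thinning $\zeta$ with retention probability $\rho$ produces a Poisson process $\xi$ of intensity $4Nf$. Lemma 3 applies to functions of either process.

Apply $\hat H$ to $N$ points of $\xi$ chosen in random order, returning zero if there are too few. A Poisson process of intensity $4Ng_a$ has fewer than $N$ points with probability at most $(4e^{-3})^N\le0.04$. By (5), it can be coupled to equal $\xi$ except with probability $0.04$. So our statistic is within $\epsilon$ of $H(g_a)$ with conditional probability at least $0.9$. By Lemma 3(b), it is within $4\epsilon$ of $G(a)$ with marginal probability above $3/4$.

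It therefore suffices to show that the marginal laws of $\xi$ at $a(0)$ and $a(1)$ are within $1/2$ in total variation. We fix a measurable $\phi$ with values in $[0,1]$ and a point $s_0\in[0,1]$, and prove that
$$\Big|\frac d{ds}E\,\phi(\xi)\Big|\le\frac12\quad\text{at }s=s_0. \tag{8}$$
Until the last paragraph of the proof, $a=a(s_0)$.

For a function $\psi$ of a point configuration, let $\nabla_x\psi(\zeta)=\psi(\zeta+\delta_x)-\psi(\zeta)$. For $x\in\mathcal X^j$, let $\nabla^j_x=\nabla_{x_1}\cdots\nabla_{x_j}$. Set
$$v_j(\psi)=\frac{m^j}{j!}\int\big(E_{\mathbf p}\nabla^j_x\psi(\zeta)\big)^2f^{\otimes j}(x)\,dx .$$
The Fock space identity [16, Theorem 1.1] states that $\operatorname{Var}_{\mathbf p}\psi=\sum_{j\ge1}v_j(\psi)$ for square-integrable $\psi$. Applying it to $\nabla_x^j\psi$ and integrating gives
$$\frac{m^j}{j!}\int\operatorname{Var}_{\mathbf p}(\nabla^j_x\psi)\,f^{\otimes j}(x)\,dx=\sum_{l>j}\binom lj v_l(\psi). \tag{9}$$
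All functions used below grow at most polynomially in the number of points $|\zeta|$, so they are square integrable.

Start from $\psi_{k+1}(\zeta)=E[\phi(\xi)\mid\zeta]$. Then $E_{\mathbf p}\nabla_x^l\psi_{k+1}(\zeta)=\rho^lE_{\mathbf p}\nabla_x^l\phi(\xi)$. The Fock space identity for $\xi$ therefore gives
$$v_l(\psi_{k+1})\le\rho^l\operatorname{Var}_{\mathbf p}\phi(\xi)\le\rho^l. \tag{10}$$
For $j=k,k-1,\dots,1$, let $\mu_j(x)$ be the smallest marginal median of $\nabla_x^j\psi_{j+1}(\zeta)$. This is a measurable symmetric function of $x\in\mathcal X^j$. Let $Q_j(\zeta)$ be the sum of $\mu_j$ over all $j$-element subsets of the points of $\zeta$, counted with multiplicity, and put $\psi_j=\psi_{j+1}-Q_j$. Finally, put $\psi=\psi_1$.

We have $\nabla^j_xQ_j=\mu_j(x)$, and $\nabla^lQ_j=0$ for $l>j$. Hence $\nabla^j_x\psi$ has marginal median zero for every $1\le j\le k$ and every $x$. Also, (10) holds with $\psi$ in place of $\psi_{k+1}$ when $l>k$.

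We need a crude uniform bound as well. For $l>j$ we have $|\nabla^j_xQ_l|\le\|\mu_l\|_\infty|\zeta|^{l-j}$, and $|\zeta|\le3m$ with probability at least $2/3$. Thus
$$\|\mu_j\|_\infty\le2^j+\sum_{j<l\le k}\|\mu_l\|_\infty(3m)^{l-j}.$$
By downward induction $\|\mu_j\|_\infty\le C_km^{k-j}$, and so $|E_{\mathbf p}\nabla^j_x\psi|\le C_km^{k-j}$.

Now apply Lemma 3(a) to $\nabla_x^j\psi$, separately for each $x$. Off the exceptional set, use (9). On the exceptional set, use the crude bound, the inequality $f^{\otimes j}\le e^{kL}q^{\otimes j}$, and Fubini's theorem. For $1\le j\le k$ this gives
$$E\,v_j(\psi)\le4\sum_{l>j}\binom ljE\,v_l(\psi)+C_km^{2k}e^{kL-T/6}.$$
The last term is $C_k/m$ by the choice of $T$. By (10), the terms with $l>k$ contribute at most $C_k\rho^{k+1}\le C_k/m$. Another downward induction yields
$$E\,v_1(\psi)\le C_k/m. \tag{11}$$

Finally, keep the functions $\psi$ and $Q_j$ fixed and let $s$ vary. We have
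$$E\,\phi(\xi)=E\,\psi(\zeta)+\sum_{j=1}^k\frac{m^j}{j!}\,E\int\mu_j\cdot\Big(\sum_ia_i(s)\tilde p_i\Big)^{\otimes j}.$$
Because the $p_i$ are i.i.d., the sum over $j$ is a symmetric polynomial of degree at most $k$ in $a(s)$. It is thus a polynomial in the first $k$ power sums, and is constant in $s$. Termwise differentiation of the Poisson series gives
$$\frac d{ds}E_{\mathbf p}\psi=m\int E_{\mathbf p}(\nabla_x\psi)\,\dot f(x)\,dx .$$
Since $|\dot f|\le c_kf$, the Cauchy–Schwarz inequality bounds the absolute value of this at $s_0$ by $c_k\sqrt{m\,v_1(\psi)}$. By (11), inequality (8) holds once $c_k$ is small enough. $\blacksquare$

It remains to show that (7) forces the prior to be concentrated. The idea resembles the theorems of Marcinkiewicz and Linnik on identically distributed linear forms [15], which single out the Gaussian law. Values of a density are nonnegative, so they can be nearly Gaussian only if they are nearly constant. We give a direct quantitative argument.

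*Lemma 7 (Entropy Detects the Weights):* If a prior $\pi$ on $\mathcal F$ satisfies (7) along every admissible curve, then
$$\big(E\|p-\bar p\|_1\big)^2\le C_k/\log(1/\epsilon).$$

*Proof:* Define $b_0,\dots,b_k$ and $\kappa$ by
$$\sum_{i=0}^kb_it^i=\prod_{l=0}^{k-1}(1-2^{-l}t),\qquad\frac1\kappa=2\sum_{i=0}^k2^i .$$
Then $\sum_ib_i2^{ij}=0$ for $0\le j<k$. The first $k$ power sums have a Jacobian of full rank at any vector with $k+1$ distinct entries. So there is a smooth curve $w(s)\in(0,\infty)^{k+1}$ on which they are constant, with $w_i(0)=\kappa2^i$ and $\dot w_i(0)=\kappa b_i$. Put
$$F(s,s')=H(\bar p)-G\big(w(s),w(s')\big).$$
For some $s_k>0$, the curve $t\mapsto(w(ts),w(ts'))$ is admissible whenever $|s|,|s'|\le s_k$. On this square, $|F-F(0,0)|\le8\epsilon$.

Write $E_x$ for expectation over $x\sim\bar p$. For fixed $x$ and $p\sim\pi$, the variable $U=p(x)/\bar p(x)$ is nonnegative, has mean one, and is bounded uniformly in $x$. Let $U_i,U_i'$, $0\le i\le k$, be independent copies of it. By (2),
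$$F=E_xE[Z\log Z],\qquad Z=\sum_i\big(w_i(s)U_i+w_i(s')U'_i\big).$$
With $\Sigma=\sum_i(U_i+U_i')$, write
$$Z\log Z=\Sigma\cdot\frac Z\Sigma\log\frac Z\Sigma+Z\log\Sigma,$$
where all terms are zero if $\Sigma=0$. By symmetry, the mean of the last term does not depend on $(s,s')$. The ratio $Z/\Sigma$ is a convex combination of the weights, and $E\Sigma=r$. Hence the derivatives of $F$ of orders one to three are bounded by $C_k$ on the square. Finite differences with step $s_k\epsilon^{1/3}$ now give
$$|F_s(0,0)|+|F_{ss'}(0,0)|\le C_k\epsilon^{1/3}. \tag{12}$$

We express these two derivatives through Laplace transforms. For fixed $x$, let
$$y(t)=\frac{E\,Ue^{-tU}}{E\,e^{-tU}},\qquad z(t)=\sum_ib_i\,y(2^it),\qquad A(t)=\prod_i\big(E\,e^{-2^itU}\big)^2 .$$
The function $y$ is nonnegative and nonincreasing, and $y(t)=1-O(t)$ near zero. By Jensen's inequality, $e^{-t/\kappa}\le A(t)\le1$. At the origin,
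$$F_s=E_xE[Z_s\log(Z/\kappa)],\qquad F_{ss'}=E_xE[Z_sZ_{s'}/Z],$$
where $Z_s=\kappa\sum b_iU_i$ and $Z_{s'}=\kappa\sum b_iU_i'$ have mean zero. Insert
$$\log u=\int_0^\infty(e^{-t}-e^{-tu})\frac{dt}t,\qquad\frac1u=\int_0^\infty e^{-tu}dt,$$
with $u=Z/\kappa$. Fubini's theorem applies because $|Z_s|,|Z_{s'}|\le C_kZ$. By independence,
$$F_s=-\kappa\,E_x\int_0^\infty Az\,\frac{dt}t,\qquad F_{ss'}=\kappa\,E_x\int_0^\infty Az^2\,dt. \tag{13}$$

Let $W(\tau)=E_x\int_0^\tau z\,dt/t$, and decompose
$$\int_0^\tau z\,\frac{dt}t=\int_0^\infty Az\,\frac{dt}t+\int_0^\tau(1-A)z\,\frac{dt}t-\int_\tau^\infty Az\,\frac{dt}t .$$
Use $(1-A)/t\le1/\kappa$, the bounds on $A$, and the Cauchy–Schwarz inequality. With (12) and (13), we obtain for $\tau\ge1$
$$|W(\tau)|\le C_k\Big(\epsilon^{1/3}+\sqrt{\tau e^{\tau/\kappa}\epsilon^{1/3}}+\sqrt{\epsilon^{1/3}/\tau}\Big)\le C_ke^{\tau/\kappa}\epsilon^{1/6}. \tag{14}$$

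Next define
$$V(\tau)=E_x\int_0^\tau\big(y(t)-y(2t)\big)\frac{dt}t=E_x\int_\tau^{2\tau}(1-y(t))\frac{dt}t\in[0,\log2].$$
Let $\mathsf S$ be the dilation $(\mathsf SV)(\tau)=V(2\tau)$. The definition of the $b_i$ gives $W=\prod_{l=1}^{k-1}(1-2^{-l}\mathsf S)V$, so $|W|\le2$ everywhere. Each factor can be inverted on bounded functions by a geometric series. The coefficient of $\mathsf S^j$ in the inverse of the product is nonnegative and at most $2^{-j}\prod_{i\ge1}(1-2^{-i})^{-1}\le4\cdot2^{-j}$. Therefore
$$V(1)\le4\sum_{j\ge0}2^{-j}|W(2^j)| .$$
Use (14) when $2^j\le(\kappa/12)\log(1/\epsilon)$, and $|W|\le2$ otherwise. This gives
$$V(1)\le C_k\epsilon^{1/12}+C_k/\log(1/\epsilon)\le C_k/\log(1/\epsilon).$$

For the reverse bound, $V(1)\ge(\log2)\,E_x(1-y(1))$ by monotonicity, and
$$1-y(1)=\frac{E[(1-U)(e^{-U}-e^{-1})]}{E\,e^{-U}}\ge e^{-1}E(1-U)_+^2\ge\frac{(E|U-1|)^2}{4e}.$$
Since $E_xE|U-1|=E\|p-\bar p\|_1$, Jensen's inequality completes the proof. $\blacksquare$

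*Theorem 8:* For each integer $k\ge1$ there is a constant $C_k$ with the following property. If a convex class $\mathcal F$ is $(N,\epsilon)$-estimable and satisfies (5), then
$$\log M\Big(\frac{C_k}{\sqrt{\log(1/\epsilon)}}\Big)\le C_k\,N^{1+1/k}(L+\log N)\log N .$$
Consequently, after enlarging $C_k$, we have $R_n(\mathcal F)\le C_k/\sqrt{\log(1/\epsilon)}$ whenever
$$n\ge N^{1+1/k}(L+\log N)\log N\,\log(1/\epsilon).$$

*Proof:* Suppose a finite $\delta$-separated set $\Theta\subset\mathcal F$ has $\log|\Theta|\ge Tm(\Delta+1)+\log2$. By (6) and Lemma 2, it carries a prior satisfying (3) and (4). Lemmas 6 and 7 then force $\delta\le C_k/\sqrt{\log(1/\epsilon)}$. So for every larger $\delta$,
$$\log M(\delta)\le Tm(\Delta+1)+\log2\le C_kN^{1+1/k}(L+\log N)\log N .$$
The last claim follows from (1). $\blacksquare$

## III. Extremal Examples

We now show that the factor $L$ in Theorem 8 and the square in Theorem 4 are both necessary. Start from the sawtooth density of [20], and let a codeword $\theta$ decide which half of each tooth carries the mass. The entropy of a mixture of such densities is nearly a function of the power sums of the mixture weights. An ordinary sample shows one symbol of a codeword. We add a rare type of sample that shows $\ell$ symbols at once. Comparing a rare sample with the ordinary ones reveals the weight of its codeword, although the codeword itself remains unknown. Comparing fragments of codewords in this way is the idea behind simultaneous-message protocols for equality [3], [5].

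*Theorem 9:* For each $\epsilon\in(0,1/2]$ there is a $c=c(\epsilon)>0$ with the following property. For all integers $N,\ell$ with $1/c\le\ell\le cN$, there is a convex class $\mathcal F$ of densities on $[0,1]$ such that:

(a) each $p\in\mathcal F$ satisfies $p\le2^\ell$, $P_p(p(X)>2)\le1/(cN)$, and $-1\le H(p)\le0$;

(b) $\mathcal F$ is $(N,\epsilon)$-estimable;

(c) $R_n(\mathcal F)\ge1/8$ for all $n\le cN\ell$.

*Proof:* Let
$$\gamma(u)=\tfrac12(1+u)\log(1+u)+\tfrac12(1-u)\log(1-u).$$
Choose a polynomial $\Gamma$, of degree at most some $d\ge2$, that is within $\epsilon/4$ of $\gamma$ on $[-1,1]$. Below we choose a small $\eta\le1/4$, then a large integer $J$, then a large $A$, and finally a small $c$. All depend only on $\epsilon$. Put
$$\alpha=A/N,\qquad S=\lfloor N/A\rfloor,\qquad K=S\ell .$$
For small $c$ we have $\ell\ge\eta^{-2}$, $\alpha\ell\le\epsilon/4$, $\alpha\le1/(cN)$, and $S\ge N/(2A)$. Split $\{1,\dots,K\}$ into $S$ blocks of size $\ell$. Write $\langle\theta,\theta'\rangle_s$ for the average of $\theta_i\theta_i'$ over block $s$.

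*The code.* There is a set $\mathcal C\subset\{-1,1\}^K$ of $\lfloor e^{\eta^2K/(4d)}\rfloor$ words such that
$$\Big|\frac1K\sum_i\theta^1_i\cdots\theta^j_i\Big|\le\eta\quad\text{for distinct }\theta^1,\dots,\theta^j\in\mathcal C,\ 1\le j\le d, \tag{15}$$
$$\frac1S\sum_s|\langle\theta,\theta'\rangle_s|\le2\eta\quad\text{for distinct }\theta,\theta'\in\mathcal C. \tag{16}$$
Indeed, draw the words independently and uniformly. The left side of (16) has mean at most $\ell^{-1/2}\le\eta$. Both averages are functions of $K$ independent signs, and each sign changes them by at most $2/K$. By the bounded differences inequality [18], each condition fails with probability at most $2e^{-\eta^2K/2}$. There are at most $(d+1)e^{\eta^2K/4}$ conditions. A union bound succeeds because $K\ge1/c$ is large.

*The class.* Under $p_\theta$, an observation is *short* with probability $1-\alpha$ and *long* with probability $\alpha$. A short observation is $(i,\theta_i)$, with $i$ uniform. A long observation is a uniform block $s$ together with all $\ell$ signs of $\theta$ in that block. The base measure is the law of an observation when the displayed signs are replaced by independent uniform signs. We identify each outcome with a subinterval of $[0,1]$ whose length is its base probability.

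Let $\mathcal F$ be the convex hull of $\{p_\theta:\theta\in\mathcal C\}$. Its members are at most $2$ on short outcomes and at most $2^\ell$ on long outcomes. For $p=\sum w_\theta p_\theta$, put $u=\sum w_\theta\theta\in[-1,1]^K$. Then
$$-H(p)=(1-\alpha)\frac1K\sum_i\gamma(u_i)+\alpha D_p,\qquad0\le D_p\le\ell\log2, \tag{17}$$
where $D_p$ is the divergence of a long observation from its base law. This proves (a).

*Estimating the entropy.* Let $\sigma_\theta$, $\theta\in\mathcal C$, be independent uniform signs. Expand $K^{-1}\sum_iu_i^j$ for $j\le d$, and cancel repeated words in pairs. By (15), the result is within $\eta$ of $E(\sum w_\theta\sigma_\theta)^j$. Since cumulants add,
$$E\,\Gamma\Big(\sum w_\theta\sigma_\theta\Big)=\Psi(t_2,\dots,t_d),\qquad t_j=\sum_\theta w_\theta^j,$$
for a polynomial $\Psi$ that depends only on $\Gamma$. For small $\eta$, (17) therefore gives
$$|H(p)+\Psi(t_2,\dots,t_d)|\le3\epsilon/4. \tag{18}$$

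To estimate the $t_j$, take the first $J$ long observations and, for each of them, the first $J$ short observations that fall in its block. For the analysis, generate the data by reading from independent infinite i.i.d. lists: one list of long observations, and one list of short observations for each block. The number of entries read from any given list is binomial with mean at least $A/2$, and these numbers are independent of the lists. For large $A$, all the required entries are present with probability at least $0.995$. We may therefore analyze the estimator as computed from the lists.

Consider a long observation that came from the word $\theta$ and shows block $s$. Here $\theta$ has law $w$, and $s$ is uniform and independent of $\theta$. For a short observation $(i,\sigma)$ in block $s$, the product $\sigma\theta_i$ is observable. Its conditional mean is
$$w_\theta+\sum_{\theta'\ne\theta}w_{\theta'}\langle\theta,\theta'\rangle_s .$$
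Let $\hat w$ be the average of the $J$ products, clipped to $[0,1]$. By (16), $E|\hat w-w_\theta|\le J^{-1/2}+2\eta$. Let $\hat t_j$ be the average of $\hat w^{j-1}$ over the $J$ long observations. Since $t_j$ is the mean of $w_\theta^{j-1}$ under $\theta\sim w$,
$$E|\hat t_j-t_j|\le d\,(J^{-1/2}+2\eta).$$
The polynomial $\Psi$ is Lipschitz on the unit cube. So for small $\eta$ and large $J$, Markov's inequality gives $|\Psi(\hat t)-\Psi(t)|\le\epsilon/4$ with probability at least $0.995$. By (18), the estimator $\hat H=-\Psi(\hat t)$ proves (b).

*Estimating the density.* By (15), distinct words satisfy $\|p_\theta-p_{\theta'}\|_1\ge(1-\alpha)(1-\eta)\ge1/2$. By (a), each $p_\theta$ has divergence at most $1$ from the uniform density. So $n$ samples carry at most $n$ nats about a uniformly chosen word. For small $c$ and $n\le cN\ell\le2cAK$, we have $n+\log2\le\frac12\log|\mathcal C|$. By Fano's inequality, every density estimator then errs by at least $1/4$ with probability at least $1/2$. This proves (c). $\blacksquare$

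We can now state the exact exponents. Say that a sequence of classes $\mathcal F_N$ is *entropy-consistent* if there are estimators based on $N$ samples whose errors tend to zero in probability, uniformly over $\mathcal F_N$.

*Corollary 10:* Let $\omega_N\to\infty$ be arbitrary, and fix $\beta\ge1$.

(a) Every entropy-consistent sequence of convex classes has $R_n(\mathcal F_N)\to0$ for $n\ge\omega_NN^2\log^2N$.

(b) Suppose in addition that the base measures are probability measures, and that $\int p(\log_+p)^\beta\le B$ for all $N$ and all $p\in\mathcal F_N$. Then for every fixed $\eta>0$, we have $R_n(\mathcal F_N)\to0$ for $n\ge N^{1+1/\beta+\eta}$.

(c) There is an entropy-consistent sequence of convex classes on $[0,1]$ with $\int p(\log_+p)^\beta\le2$ such that, for all large $N$, $R_n(\mathcal F_N)\ge1/8$ whenever $n\le N^{1+1/\beta}/\omega_N$.

In particular, the case $\beta=1$ of (c) shows that the exponent $2$ in (a) is optimal.

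*Proof:* An entropy-consistent sequence is $(N,\epsilon_N)$-estimable for large $N$, with some $\epsilon_N\to0$. Part (a) follows from the packing bound of Theorem 4 and (1). In (b), Markov's inequality gives (5) with $q=1$ and $L=(100BN)^{1/\beta}$. Apply the packing bound of Theorem 8 with $k>1/\eta$, and then (1).

For (c), fix an integer $j\ge2$. Apply Theorem 9 with $\epsilon=1/j$, sample size $N'=\lfloor N/j\rfloor$, and $\ell=\lfloor(cN')^{1/\beta}\rfloor$, which is allowed for large $N$. Part (a) of that theorem gives $\int p(\log_+p)^\beta\le1+\ell^\beta/(cN')\le2$. The median of $j$ independent estimates uses at most $N$ samples, and errs by more than $1/j$ with probability exponentially small in $j$. Moreover, $cN'\ell\ge N^{1+1/\beta}/\omega_N$ for large $N$. Now let $j$ tend to infinity sufficiently slowly with $N$. $\blacksquare$

The density error is of order $\sqrt\epsilon$ in Theorem 4, but only of order $1/\sqrt{\log(1/\epsilon)}$ in Theorem 8. Our last example shows that this loss is unavoidable with $o(N^2)$ samples, even for bounded densities.

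*Proposition 11:* There is an absolute constant $c_0>0$ with the following property. For each sufficiently small $\epsilon$ there is a $c_\epsilon>0$ such that, for all large $N$, some convex $(N,\epsilon)$-estimable class of densities bounded by $2$ on a probability space satisfies
$$R_n(\mathcal F)\ge c_0/\sqrt{\log(1/\epsilon)}\quad\text{for all }n\le c_\epsilon N^2 .$$

*Proof:* For small $\delta>0$, put $\tau=e^{-1/(4\delta^2)}$ and $K=\lfloor\tau^4N^2\rfloor$, where $N\ge\tau^{-4}$. Use the standard Gaussian measure on $\mathbb R^K$ as base measure. Let $\chi$ denote clipping to $[-1,1]$, and let $\mathcal F$ be the convex hull of the densities
$$p_\theta(x)=1+\chi(\theta\cdot x),\qquad\|\theta\|\le\delta .$$
The Gaussian tail bound gives $\|p_\theta-1-\theta\cdot x\|_2\le\tau$. If $p\in\mathcal F$ is a mixture with mean parameter $\theta$, the same bound holds with $p$ in place of $p_\theta$. Hence $\|p-p_\theta\|_2\le2\tau$, and by Bessel's inequality $\|E_pX-\theta\|\le\tau$.

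The function $u\log u$ is Hölder continuous of order $1/2$ on $[0,2]$. So $|H(p)-H(p_\theta)|\le C\sqrt\tau$. By the same fact and rotation invariance, $H(p_\theta)$ is a function of $\|\theta\|$ that is Hölder continuous of order $1/2$, with an absolute constant.

The average of $X_i\cdot X_j$ over pairs $i<j$ is unbiased for $\|E_pX\|^2$. Since $p\le2$, we have $E_pXX^\top\preceq2I$, so the variance of this average is at most $C(1/N+K/N^2)\le C\tau^4$. With probability $0.99$, it thus determines $\|\theta\|$ to within $C\tau$, and $H(p)$ to within $C\sqrt\tau$. Choose $\delta$ to make this last error equal to $\epsilon$. Then $\delta$ is of order $1/\sqrt{\log(1/\epsilon)}$.

The ball of radius $\delta$ contains $2^K$ points at mutual distances at least $\delta/2$. The corresponding densities are at $L_1$ distances at least $\delta/\sqrt{2\pi}-2\tau\ge\delta/4$. Each has divergence at most $\log2$ from the base measure. Fano's inequality gives $R_n(\mathcal F)\ge\delta/16$ for $n\le K/4$, once $K\ge4$. $\blacksquare$

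## IV. Conclusion

We have found the largest exponent by which consistent entropy estimation can precede consistent density estimation on convex classes. It is $2$ in general, and $1+1/\beta$ when the base measure is a probability measure and $\log_+p$ has a bounded moment of order $\beta\ge1$. The principle of [20], that entropy can be estimated without an accurate density estimate, therefore holds with a polynomial margin in some convex models. Such a margin requires observations whose log-likelihood ratio is itself polynomially large, and a bounded expected number of them is enough. Our general bounds lose logarithmic or $N^{o(1)}$ factors, so they do not recover the exact logarithmic gains known for particular models. We do not know whether the factor $\log^2N$ in Theorem 4 can be removed.
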